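# Second order expansions of distributions of maxima of serially dependent Gaussian triangular arrays under power normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weng and Liao (2017) expanded to second order the distribution of the power normalized maximum of $n$ independent bivariate Gaussian vectors. We obtain such an expansion when each row of the array is a stationary $d$-dimensional Gaussian sequence whose extremes may cluster in time. We assume a Hüsler–Reiss condition with a nonzero limit at every lag, a summability condition and Berman's condition. The expansion is about an accompanying max-stable law, and about the limit law under a refined Hüsler–Reiss condition. It holds locally uniformly off an explicit, locally finite family of hyperplanes. This family is empty if $d=1$ or if the limiting parameters satisfy the strict triangle inequality. For nonnegatively correlated bivariate arrays under a uniform Berman condition, we determine exactly when the expansion of Weng and Liao remains valid. For a first order autoregressive array the coefficient is found in closed form.

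**Keywords:** Second order expansion; Maximum; Stationary Gaussian triangular array; Extremal index; Power normalization

## 1 Introduction

Consider a triangular array $\{(X^{(1)}_{n,k},\dots,X^{(d)}_{n,k}),\,1\le k\le n,\,n\ge1\}$ in which every row is a stationary Gaussian sequence with standard normal components. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, put $\bar\Phi=1-\Phi$, and define $b_n$ by $n\bar\Phi(b_n)=1$. We write the distribution function of the power normalized maxima in logarithmic coordinates:

$$P_n(x)=\mathbb P\Big(\max_{k\le n}X^{(i)}_{n,k}\le b_n\,y_i^{\,b_n^{-2}},\ 1\le i\le d\Big),\qquad y_i=e^{x_i},\quad x\in\mathbb R^d .$$

Suppose first that $d=2$ and that the vectors of a row are independent, each with correlation $\rho_n$. Put $\lambda_n=(b_n^2(1-\rho_n)/2)^{1/2}$. If $\lambda_n\to\lambda\in(0,\infty)$, the limit of $P_n$ is the distribution $H_\lambda=e^{-V_\lambda}$ of Hüsler and Reiss (1989), where

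$$V_\lambda=p_1^\circ+p_2^\circ,\qquad p_i^\circ=e^{-x_i}\Phi\Big(\lambda+\frac{x_{3-i}-x_i}{2\lambda}\Big).$$

The main theorem of Weng and Liao (2017) states that the condition

$$b_n^2(\lambda-\lambda_n)\to\tau\in\mathbb R,\qquad\lambda\in(0,\infty),\tag{1.1}$$

implies

$$b_n^2\big(P_n(x)-H_\lambda(x)\big)\to\kappa_0(x)H_\lambda(x),\qquad x\in\mathbb R^2.\tag{1.2}$$

Here

$$\kappa_0=\sum_{i=1}^2(x_i^2+x_i)p_i^\circ+\big(2\tau-\lambda(\lambda^2+x_1+x_2+2)\big)\psi,\qquad \psi=e^{-x_1}\varphi\Big(\lambda+\frac{x_2-x_1}{2\lambda}\Big).$$

(The factor $e^{-x_1}$ in $\psi$ appears in their Lemma 4.3 but is missing from their final formula.)

Under linear normalization, expansions to third order are due to Nair (1981) for $d=1$ and to Hashorva et al. (2016) for $d=2$. Liao and Peng (2014) found uniform rates, and Frick and Reiss (2013) treated the copula. Powered and elliptical versions were given by Zhou and Peng (2016) and Liao et al. (2016). All of these results assume independent observations.

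For dependent rows, Hashorva and Weng (2013) showed that the limit $H_\lambda$ persists under a condition of the type introduced by Berman (1964). Hsing et al. (1996) allowed serial correlations to tend to one, so that extremes cluster, and Hashorva et al. (2015) extended their limit theorem to all $d$. Rootzén (1983) bounded the distance between the distributions of the maxima of a fixed stationary sequence and of an independent one. We know of no second order term for the clustered arrays, even when $d=1$.

This paper extends (1.2) to dependent rows in any dimension, clustering included, under conditions (A1)–(A4) below and away from certain hyperplanes. The correction has three parts. The first comes from differentiating the limiting exponent function along a scaling. The second is linear in the deviations $\tau$. The third is the variance of a combination of sample means.

The explicit integrations of the bivariate case are not available here, because a cluster involves an unbounded number of variables and its limiting covariance may be singular. We use instead the fact that the Hüsler–Reiss exponent function is a Gaussian convolution of a rescaled density of the maximum. We invert this relation by means of a derivative bound that is linear in the number of variables and survives degeneration.

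Section 2 states the results, Section 3 works out two examples, and Section 4 contains the proofs.

## 2 Main results

Let $I=\mathbb Z\times\{1,\dots,d\}$ and $I_m=\{1,\dots,m\}\times\{1,\dots,d\}$. For $a=(k,i)$ and $c=(l,j)$ write $X_a=X^{(i)}_{n,k}$, $x_a=x_i$ and $|a-c|=|k-l|$. By stationarity, the correlation $\rho_n(a,c)$ of $X_a$ and $X_c$ is defined whenever $|a-c|<n$. Put

$$\lambda_n(a,c)=\big(b_n^2(1-\rho_n(a,c))/2\big)^{1/2},$$

which is half the $L^2$ distance between $b_nX_a$ and $b_nX_c$. The symbol $\sum^*$ denotes a sum over unordered pairs $\{a,c\}$, $a\ne c$, modulo time shifts. We assume that for some $0<\alpha<\gamma<1/2$:

**(A1)** $\lambda_n(a,c)\to\lambda(a,c)\in(0,\infty]$ for all $a\ne c$;

**(A2)** $\displaystyle\lim_{L\to\infty}\limsup_{n\to\infty}\sum\nolimits^*_{L<|a-c|\le n^\alpha}e^{-\gamma\lambda_n^2(a,c)}=0$;

**(A3)** $\displaystyle r_n:=b_n^2\max_{n^\alpha<|a-c|<n}|\rho_n(a,c)|\to0$.

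These conditions have the same form as the first order conditions of Hashorva et al. (2015, Remark 2.1(iii)), and are somewhat stronger.

Set $\lambda(a,a)=0$ and $\boldsymbol\lambda=(\lambda(a,c))_{a,c\in I}$. For $a\in I$, let $W^a$ be the Gaussian family indexed by $\{c:\lambda(a,c)<\infty\}$ with

$$\mathbb EW^a_c=-2\lambda^2(a,c),\qquad \operatorname{Cov}(W^a_c,W^a_f)=2\big(\lambda^2(a,c)+\lambda^2(a,f)-\lambda^2(c,f)\big).$$

With $a=(0,i)$, define

$$p_i(x;\boldsymbol\lambda)=e^{-x_i}\,\mathbb P(W^a_c\le x_c-x_a\text{ for all }c),\qquad V(x;\boldsymbol\lambda)=\sum_{i=1}^dp_i(x;\boldsymbol\lambda).$$

We omit $\boldsymbol\lambda$ unless it is rescaled. The second order coefficient is

$$\kappa(x)=\tfrac12v''(1)-v'(1)+\tfrac12\sum_{i=1}^dx_i^2p_i(x),\qquad\text{where } v(s)=V(sx;s\boldsymbol\lambda).\tag{2.1}$$

Call $x$ *regular* if there are no distinct $a,f,c\in I$ such that $\lambda(a,c)=\lambda(a,f)+\lambda(f,c)<\infty$ and

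$$x_f=\frac{\lambda(f,c)x_a+\lambda(a,f)x_c}{\lambda(a,c)}+2\lambda(a,f)\lambda(f,c).\tag{2.2}$$

**Remark 2.1.** Every $x$ is regular if $d=1$, or if the finite values of $\boldsymbol\lambda$ satisfy the strict triangle inequality. In general, (A1) and (A2) give $\inf_{a\ne c}\lambda(a,c)>0$ and $\sum^*e^{-\gamma\lambda^2(a,c)}<\infty$. So on a bounded set only finitely many triples, modulo shifts, can satisfy (2.2). Since (2.2) fails at $x=0$, the irregular points form a locally finite union of hyperplanes. We make no claim about the expansion at those points.

Let $m=\lfloor n^{(\alpha+\gamma)/2}\rfloor$. The accompanying max-stable law is $e^{-V_n}$, where

$$V_n(x)=\frac1m\,\mathbb E\max_{a\in I_m}\exp\big(b_nX_a-b_n^2/2-x_a\big).$$

Finally, put $\bar X_n^{(i)}=n^{-1}\sum_kX_{n,k}^{(i)}$ and

$$D_n(x)=\frac{b_n^2}2\operatorname{Var}\Big(\sum_{i=1}^dp_i(x)\bar X_n^{(i)}\Big),\qquad \bar r_n=\frac{b_n^2}{n^2}\sum_{a,c\in I_n}|\rho_n(a,c)|.$$

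Then $D_n(x)=O(\bar r_n)$, and $\bar r_n\to0$ by (A3). The first theorem needs no rate in (A1).

**Theorem 2.1.** *Assume (A1)–(A3). Then $V_n\to V$. If $x$ is regular, then $v$ is twice differentiable at $1$. Locally uniformly on the set of regular points,*

$$P_n(x)=e^{-V_n(x)}\Big(1+\frac{\kappa(x)}{b_n^2}+D_n(x)\Big)+o\big(b_n^{-2}+\bar r_n\big).$$

To expand about the limit law we need the analogue of (1.1).

**(A4)** If $\lambda(a,c)<\infty$, then $b_n^2(\lambda(a,c)-\lambda_n(a,c))\to\tau(a,c)\in\mathbb R$. If $\lambda(a,c)=\infty$, then $b_n^2\bar\Phi(\lambda_n(a,c))\to0$. Moreover,

$$\lim_{L\to\infty}\limsup_{n\to\infty}\,b_n^2\sum\nolimits^*_{|a-c|>L}\Big|\bar\Phi(\lambda_n(a,c))\mathbf 1_{\{|a-c|\le n^\alpha\}}-\bar\Phi(\lambda(a,c))\Big|=0 .$$

For $0<\lambda(a,c)<\infty$ put

$$w_{ac}(x)=2e^{-x_a}\varphi\Big(\lambda(a,c)+\frac{x_c-x_a}{2\lambda(a,c)}\Big)\,\mathbb P\big(W^a_f\le x_f-x_a\text{ for all }f\ \big|\ W^a_c=x_c-x_a\big).$$

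**Theorem 2.2.** *Assume (A1)–(A4). At regular points $w_{ac}=w_{ca}$, and the series*

$$T(x)=\sum\nolimits^*_{\lambda(a,c)<\infty}\tau(a,c)\,w_{ac}(x)$$

*converges absolutely. Locally uniformly on the set of regular points,*

$$P_n(x)=e^{-V(x)}\Big(1+\frac{\kappa(x)+T(x)}{b_n^2}+D_n(x)\Big)+o\big(b_n^{-2}+\bar r_n\big).$$

**Remark 2.2.** Both theorems hold for the linear thresholds $b_n+x_i/b_n$ if the last term of $\kappa$ in (2.1) is deleted. They therefore also extend Theorem 2.1 of Hashorva et al. (2016).

The last theorem shows how much serial dependence (1.2) tolerates.

**Theorem 2.3.** *Let $d=2$, and let the correlation $\rho_n$ at lag zero satisfy (1.1). Suppose that $|\rho_n(a,c)|\le\varrho_{|a-c|}$ at all nonzero lags, where $\varrho_k<1$ and $\varrho_k\ln k\to0$. Then, locally uniformly on $\mathbb R^2$,*

$$P_n=H_\lambda\Big(1+\frac{\kappa_0}{b_n^2}+\frac{b_n^2}2\operatorname{Var}\big(p_1^\circ\bar X_n^{(1)}+p_2^\circ\bar X_n^{(2)}\big)\Big)+o\big(b_n^{-2}+\bar r_n\big).\tag{2.3}$$

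*Suppose in addition that all correlations are nonnegative, or that $\varrho_k=O((\ln k)^{-2})$. Then (1.2) holds for all $x$ if and only if*

$$(\ln n)^2\operatorname{Var}\bar X_n^{(i)}\to0,\qquad i=1,2.\tag{2.4}$$

**Remark 2.3.** The case $\varrho_k=0$ is the main theorem of Weng and Liao (2017). Their two boundary cases also follow.

(i) For $\lambda=\infty$, Theorem 2.2 replaces their condition $\lambda_n^2/\ln b_n\to\infty$ by the weaker condition $b_n^2\bar\Phi(\lambda_n)\to0$.

(ii) The value $\lambda=0$ is excluded by (A1), but their condition $\lambda_n=o(b_n^{-2})$ reduces the problem to $d=1$. Indeed, if $u$ is the second threshold, then replacing the second component by the first changes $P_n$ by at most $n\pi^{-1}e^{-u^2/2}\arccos\rho_n=O(\lambda_n)$, by Plackett's identity below.

## 3 Examples

In both examples $d=2$, the sequence $\rho_n$ satisfies (1.1), and

$$\rho_n\big((k,i),(l,j)\big)=\rho_n^{\,\iota}\,\varrho_{n,|k-l|},\qquad \iota=\mathbf 1_{\{i\ne j\}}.$$

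For $v_0(s)=V_{s\lambda}(sx)$, direct differentiation gives

$$v_0'(1)=2\lambda\psi-\sum_i x_ip_i^\circ,\qquad v_0''(1)=\sum_i x_i^2p_i^\circ-2\lambda(\lambda^2+x_1+x_2)\psi.\tag{3.1}$$

**(i) Slowly decaying correlations.** Let $\varrho_{n,k}=(\ln(e+k))^{-\nu}$ with $\nu>1$. This is a correlation function by Pólya's criterion. All variances and covariances of the sample means are asymptotic to $(\ln n)^{-\nu}$, so (2.3) gives three regimes.

- If $\nu>2$, then (1.2) holds.
- If $\nu=2$, then (1.2) holds with $\kappa_0+2V_\lambda^2$ in place of $\kappa_0$.
- If $1<\nu<2$, then $(\ln n)^{\nu-1}(P_n-H_\lambda)\to V_\lambda^2H_\lambda$.

Thus Berman's condition preserves the limit, but need not preserve the rate.

**(ii) Autoregression with clustering.** Let $\varrho_{n,k}=\exp(-2\mu^2k/b_n^2)$ with $\mu>0$. At lag $k$ we have $\lambda^2(a,c)=\iota\lambda^2+\mu^2k$, and

$$\lambda_n^2(a,c)\ge\tfrac12\min(\mu^2k,\,b_n^2/2),\qquad|\lambda_n^2(a,c)-\lambda^2(a,c)|\le C(1+k^2)b_n^{-2}.$$

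Hence (A1)–(A4) hold with $\gamma=1/4$ and $\alpha<1/8$, and $\bar r_n=O(b_n^4/n)$. Since $\lambda^2(\cdot,\cdot)$ is itself a metric, every $x$ is regular.

For $a=(0,i)$ we have $W^a_{(k,j)}=S_k+\iota Z$. Here $(S_k)_{k\ge0}$ and $(S_{-k})_{k\ge0}$ are random walks with $N(-2\mu^2,4\mu^2)$ steps, $Z\sim N(-2\lambda^2,4\lambda^2)$, and the three are independent. By the Sparre Andersen formula (Feller, 1971, Chapter XII),

$$V=\theta V_\lambda,\qquad\theta=\theta(\mu)=\mathbb P\Big(\sup_{k\in\mathbb Z}S_k\le0\Big)=\exp\Big(-2\sum_{k\ge1}\frac{\bar\Phi(\mu\sqrt k)}k\Big).$$

So $v(s)=\theta(s\mu)v_0(s)$. There are three kinds of pairs in $T$.

- The pair at lag zero has $w_{ac}=2\theta\psi$.
- A pair within component $i$ at lag $k$ has $\tau(a,c)=\mu^3k^{3/2}/2$ and $w_{ac}=2\varphi(\mu\sqrt k)\,\theta p_i^\circ/k$. The factor $1/k$ is the probability that a bridge of $k$ steps stays nonpositive, by cyclic symmetry.
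- For the remaining pairs $w_{ac}=0$. Given $S_k+Z=x_j-x_i$, the constraints force $S_k=0$, which has conditional probability zero.

Theorem 2.2 now gives, locally uniformly on $\mathbb R^2$,

$$b_n^2\big(P_n-e^{-\theta V_\lambda}\big)\to\Big[\theta\kappa_0+\mu\theta'\big(v_0'(1)-V_\lambda\big)+\Big(\frac{\mu^2\theta''}2+\theta\mu^3\sum_{k\ge1}\sqrt k\,\varphi(\mu\sqrt k)\Big)V_\lambda\Big]e^{-\theta V_\lambda},$$

where $\theta'$ and $\theta''$ are derivatives in $\mu$. As $\mu\to\infty$, the right side tends to that of (1.2).

## 4 Proofs

We use two known facts about a nonsingular centered Gaussian vector $Y$. Plackett's (1954) identity says that, for $a\ne c$, the derivative of $\mathbb P(Y\le y)$ with respect to $\operatorname{Cov}(Y_a,Y_c)$ is $\partial_a\partial_c\mathbb P(Y\le y)$. Nazarov's inequality (Nazarov, 2003; Chernozhukov et al., 2017, Theorem 1) says that, if $Y$ has $p$ components of unit variance, then

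$$\sum_a\partial_a\mathbb P(Y\le y)\le\sqrt{2\ln p}+2\qquad\text{for all }y.\tag{4.1}$$

The representation of $V$ by a change of measure is of the kind used by Dieker and Yakir (2014), and the exponential moment in (4.3) is a version of the Wills functional (Vitale, 1996). The angle weights in Lemma 4.2 are suggested by Gaussian tube formulas (Taylor, 2006). The role of the sample mean in Gaussian maxima is known from McCormick (1980).

For fixed $n$, the quantities $P_n,V_n,D_n,\bar r_n$ are jointly continuous in $x$ and the correlations. After mixing each row with sufficiently little white noise, we may therefore assume that its correlation matrix is nonsingular.

Write $b=b_n$, $\rho_{ac}=\rho_n(a,c)$, $\delta_{ac}=1-\rho_{ac}$ and $\sigma_{ac}=(1-\rho_{ac}^2)^{1/2}$. Recall that $b^2\sim2\ln n$ and $n\varphi(b)\sim b$. Fix $\eta\in(0,1)$ and $\gamma'$ with $\gamma<\gamma'<(1-\eta)^2/2$, and let $J=[1-\eta,1+\eta]$. Unless stated otherwise, estimates hold for large $n$, uniformly in the indices, in $s\in J$ and in $x$ in a compact set.

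By (A3), the lags in $(n^\alpha,m]$ would add at most $mn^{-\gamma+o(1)}=o(1)$ to the sum in (A2). Hence, for $a\ne c$ in $I_m$,

$$\lambda_n(a,c)\ge\frac1C,\qquad\sum_{f\in I_m}e^{-\gamma\lambda_n^2(a,f)}\le C,\qquad\lim_{L\to\infty}\limsup_{n\to\infty}\max_a\sum_{f\in I_m,\,|a-f|>L}e^{-\gamma\lambda_n^2(a,f)}=0.\tag{4.2}$$

For $s\in\mathbb R$ put $z_a=bs+x_a/b$. For $S\subset A\subset I_m$, let $\Gamma_S$ and $\varphi_S$ be the correlation matrix and density of $X_S$, and define

$$q_S=\frac{\varphi_S(z_S)}{\varphi(bs)},\qquad Q^A_S=q_S\,\mathbb P\big(X_c\le z_c,\ c\in A\setminus S\ \big|\ X_S=z_S\big),\qquad h_A(s)=\sum_{a\in A}Q_a^A .$$

In particular $q_a=\exp(-sx_a-x_a^2/(2b^2))$, so $h_A(s)\le|A|e^{C|s|}$ for all real $s$.

The maximum $M_A=\max_{a\in A}(X_a-x_a/b)$ has density $\varphi(u)h_A(u/b)$. The term $Q_a^A$ corresponds to the event that the maximum is attained at $a$. Let $N$ be standard normal, and let $U$ have density proportional to $e^{-u-u^2/(2b^2)}$ on $(0,\infty)$. Then

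$$n\mathbb P(M_A>b)=\mathbb Eh_A(1+U/b^2),\qquad v_{n,A}(s):=\mathbb Ee^{bsM_A-b^2s^2/2}=\mathbb Eh_A(s+N/b).\tag{4.3}$$

Note that $V_n(x)=v_{n,I_m}(1)/m$.

Label each set $S$ of at most three indices, once and for all, as $\{a\}$, $\{a,c\}$ or $\{a,c,f\}$, so that $\lambda_n(a,c)$ is its largest distance. For a triple put $\sigma_S^2=\operatorname{Var}(X_f\mid X_a,X_c)$. Given $R\ge1$, the *$R$-good* sets are the singletons, the pairs with $\lambda_n(a,c)\le R$, and the triples with $\lambda_n(a,c)\le R$ and $b\sigma_S\ge1/R$.

**Lemma 4.1.** *(i) For each $j\ge0$, $\lambda_n^j(a,c)\,q_{ac}\le C_j\,b\,e^{-\gamma'\lambda_n^2(a,c)}$.*

*(ii) If $S$ is $R$-good with first index $a$, and $\ell\in I_m\setminus S$, then*

$$\mathbb P(X_\ell>z_\ell\mid X_S=z_S)\le C_Re^{-\gamma'\lambda_n^2(a,\ell)}.$$

*(iii) Let $s_n\to s$ in $J$, $x_n\to x$ and $\min(k_n,m-k_n)\to\infty$. Then $Q^{I_m}_{(k_n,i)}$, evaluated at $(s_n,x_n)$, tends to $p_i(sx;s\boldsymbol\lambda)$.*

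**Proof of Lemma 4.1.** Fix $a$ and abbreviate $\Lambda=\lambda_n(a,c)$. Put

$$\xi_c=\frac{X_c-\rho_{ac}X_a}{\sigma_{ac}},\qquad y_c=\frac{z_c-\rho_{ac}z_a}{\sigma_{ac}}=\frac{2s\Lambda^2+x_c-\rho_{ac}x_a}{b\sigma_{ac}},$$

and note that $b\sigma_{ac}=\Lambda\sqrt{2(1+\rho_{ac})}\le2\Lambda$.

(i) We have $q_{ac}=q_a\varphi(y_c)/\sigma_{ac}$. For bounded $\Lambda$ this is $O(b)$, by (4.2). For large $\Lambda$,

$$y_c\ge y^*:=\frac{2s\Lambda^2+x_c-\rho_{ac}x_a}{2\Lambda}=s\Lambda+O(1/\Lambda)\ge1.$$

Since $y\varphi(y)$ decreases on $[1,\infty)$, it follows that $\varphi(y_c)/\sigma_{ac}\le b\varphi(y^*)/(2\Lambda)\le Cbe^{-s^2\Lambda^2/2}$.

(ii) The variables $\xi_c$ are independent of $X_a$. So we must bound the probability that $\xi_\ell>y_\ell$, given $\xi_c=y_c$ for $c\in S\setminus\{a\}$. These values $y_c$ are bounded by $C_R$. For a triple, the correlation matrix of the two conditioning variables has determinant $\sigma_S^2/\sigma_{af}^2\ge(2R^2)^{-2}$. Thus $\xi_\ell$ has conditional mean at most $C_R$ and conditional variance at most $1$. The claim follows from $y_\ell\ge s\lambda_n(a,\ell)-C$.

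(iii) Shift $a=(k_n,i)$ to time zero. By (ii) and (4.2), with an arbitrarily small limiting error we may keep only finitely many indices $c$, all with $\lambda(a,c)<\infty$. For these, $(b\sigma_{ac}\xi_c)$ converges in law to $W^a-\mathbb EW^a$, whose components have positive variances. The thresholds $b\sigma_{ac}y_c$ tend to $2s\lambda^2(a,c)+x_c-x_a$. ∎

The next lemma is the main estimate. We do not bound $h_A''$ itself. Instead we modify $h_A'$ slightly, so that the contributions of nearly degenerate triples cancel.

**Lemma 4.2.** *For $A\subset I_m$ there is a smooth function $g_A$ such that, on $J$,*

$$|h_A'-g_A|\le C|A|b^{-2},\qquad|h_A|+|g_A|+|g_A'|\le C|A|.$$

*Each of $h_A,g_A,g_A'$ has the form $\sum_{S\subset A,\,1\le|S|\le3}\zeta_SQ_S^A$, with coefficients $\zeta_S$ that do not depend on $A$. If $S$ is $R$-good, then $|\zeta_S|q_S\le C_R$. The sum of $|\zeta_S|Q_S^A$ over the other sets is at most $(C/R+o(1))|A|$.*

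**Proof of Lemma 4.2.** We drop the superscript $A$. The conditional probability in $Q_S$ is the distribution function of the regression residuals at the points $z_f-\Gamma_{fS}\Gamma_S^{-1}z_S$, where $\Gamma_{fS}=(\rho_{fc})_{c\in S}$. Differentiation in $s$ gives

$$Q_S'=b\big(bs-\mathbf 1^\top\Gamma_S^{-1}z_S\big)Q_S+b\sum_{f\in A\setminus S}\big(1-\Gamma_{fS}\Gamma_S^{-1}\mathbf 1\big)Q_{S\cup\{f\}}.\tag{4.4}$$

In particular,

$$h_A'=-\sum_ax_aQ_a+2b\sum_{\{a,c\}}\delta_{ac}Q_{ac}.$$

Let $\vartheta_{ac}=\arccos\rho_{ac}$ and $\omega_{ac}=\vartheta_{ac}\sin\vartheta_{ac}\,\mathbf 1_{\{\rho_{ac}\ge0\}}$, and define

$$g_A=-\sum_ax_aQ_a+b\sum_{\{a,c\}}\omega_{ac}Q_{ac}.$$

We have $|2\delta_{ac}-\omega_{ac}|\le C\delta_{ac}^2$ and $\delta_{ac}=2\lambda_n^2(a,c)/b^2$. Lemma 4.1(i) and (4.2) therefore give the bound on $h_A'-g_A$.

By (4.4),

$$g_A'=\sum_ax_a^2Q_a-b\sum_{\{a,c\}}\Big[(x_a+x_c)\delta_{ac}+\omega_{ac}\frac{b^2s\delta_{ac}+x_a+x_c}{1+\rho_{ac}}\Big]Q_{ac}+b^2\sum_{|S|=3}\Omega_SQ_S,$$

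where $\Omega_S$ is the sum of

$$\omega_{ac}\,\frac{1+\rho_{ac}-\rho_{af}-\rho_{cf}}{1+\rho_{ac}}$$

and its two cyclic permutations. Every singleton term is bounded. Every pair term of $g_A$ or $g_A'$ satisfies $|\zeta_S|q_S\le Ce^{-\gamma'\lambda_n^2(a,c)}$, by Lemma 4.1(i). It remains to treat the triples, whose longest side is $\{a,c\}$ by our labelling.

*Triples with $\rho_{ac}\ge0$.* All three angles lie in $[0,\pi/2]$, and

$$\Omega_S=\sum_{\rm cyclic}\vartheta_1\tan(\vartheta_1/2)\,(1+\cos\vartheta_1-\cos\vartheta_2-\cos\vartheta_3).$$

This function is analytic on $(-\pi,\pi)^3$ and even in each variable. If $\vartheta_3=\vartheta_1+\vartheta_2$, its three summands equal $4\prod_j\sin(\vartheta_j/2)$ multiplied by $\vartheta_1$, $\vartheta_2$ and $-\vartheta_3$, so it vanishes. By evenness it vanishes on the zero set of each of the four linear forms

$$l_0=\vartheta_1+\vartheta_2+\vartheta_3,\qquad l_j=l_0-2\vartheta_j\quad(j=1,2,3).$$

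Hence it is $l_0l_1l_2l_3$ times an analytic function. On the other hand, $\det\Gamma_S=4\prod_{j=0}^3\sin(l_j/2)$, and $0\le l_j\le3\pi/2$. Therefore $|\Omega_S|\le C\det\Gamma_S=C\sigma_{ac}^2\sigma_S^2$. With $\Lambda=\lambda_n(a,c)$ we obtain

$$b^2|\Omega_S|\le C\Lambda^2\sigma_S^2,\qquad\sigma_S\le\sigma_{af}\le2\Lambda/b.\tag{4.5}$$

Since $q_S\le q_{ac}/\sigma_S$, this gives $b^2|\Omega_S|q_S\le C$.

Now fix $\{a,c\}$. By (4.2), at most $Ce^{\gamma\Lambda^2}$ indices $f$ form a triple with this longest side. Apply (4.1) to the standardized residuals of these $X_f$ given $(X_a,X_c)$. Discarding the other constraints in $Q_S$, we get

$$\sum_f\sigma_SQ_S\le C\Lambda q_{ac}.$$

By (4.5), these triples contribute at most $C\Lambda^4q_{ac}/b\le Ce^{-\gamma'\Lambda^2}$ in total. Those with $b\sigma_S<1/R$ contribute at most $CR^{-1}e^{-\gamma'\Lambda^2}$.

*Triples with $\rho_{ac}<0$.* Here $|\Omega_S|\le C$. The adjugate of $\Gamma_S$ is positive definite and bounded, and

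$$\mathbf 1^\top\operatorname{adj}(\Gamma_S)\mathbf 1=\det\Gamma_S+2\delta_{ac}\delta_{af}\delta_{cf}\ge\frac1{Cb^2}.$$

The inequality holds because $\delta_{ac}>1$, a second factor is at least $1/4$ by the triangle inequality, and the third is at least $1/(Cb^2)$.

Put $t=z_S^\top\Gamma_S^{-1}z_S$. The triangle inequality for the norm defined by the adjugate gives

$$(t\det\Gamma_S)^{1/2}\ge bs\big(\mathbf 1^\top\operatorname{adj}(\Gamma_S)\mathbf 1\big)^{1/2}-C/b\ge1/C .$$

Also, $t$ is at least the corresponding quadratic form of the pair $\{a,c\}$. As $\rho_{ac}<0$, this gives $t\ge z_a^2+z_c^2\ge2b^2s^2-C$. Hence $\varphi_S(z_S)\le Ct^{1/2}e^{-t/2}\le Cbe^{-b^2s^2}$, and $q_S\le n^{-(1-\eta)^2+o(1)}$. There are at most $|A|(dm)^2$ triples and $m^2\le n^{2\gamma}$, so their total contribution is $o(|A|)$.

Finally, sum the bounds for pairs and longest sides using (4.2). Those with $\lambda_n(a,c)>R$ contribute at most $C|A|e^{-(\gamma'-\gamma)R^2}\le C|A|/R$. ∎

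The relation $\lambda(a,c)<\infty$ is an equivalence relation. Let $\mathcal B_L$ be the partition of $I_L$ into its classes. The next two lemmas reduce a long block to these finite classes and then treat a single class.

**Lemma 4.3.** *There are numbers $\varepsilon_L\to0$ such that, for $\chi=h,g,g'$,*

$$\limsup_{n\to\infty}\ \sup_{s,x}\Big|\frac1m\chi_{I_m}-\frac1L\sum_{B\in\mathcal B_L}\chi_B\Big|\le\varepsilon_L .$$

**Proof of Lemma 4.3.** Partition $I_m$ into cells by shifting $\mathcal B_L$ through multiples of $L$. The last, incomplete time interval contributes $O(L/m)$. By stationarity it suffices to compare $\chi_{I_m}$ with the sum of $\chi_B$ over all cells $B$. In both expressions, the sets that are not $R$-good contribute at most $(C/R+o(1))m$.

Let $S$ be $R$-good, with first index $a$ in the cell $B$. If $S\subset B$, then by Lemma 4.1(ii) its terms in the two expressions differ by at most

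$$C_R\sum_{\ell\in I_m\setminus B}e^{-\gamma\lambda_n^2(a,\ell)}.\tag{4.6}$$

If $S\not\subset B$, its term occurs only in $\chi_{I_m}$. It is again bounded by (4.6), since some $\ell\notin B$ has $\lambda_n(a,\ell)\le R$. Each $a$ is the first index of at most $C_R$ good sets.

Average the sum in (4.6) over $a$. Lags above $L_0$ contribute an amount that is small for large $L_0$, by (4.2). Lags at most $L_0$ contribute $O(L_0/L)$ from pairs in different time intervals, and $o(1)$ from pairs with $\lambda(a,\ell)=\infty$. Let $n$, $L$, $L_0$ and $R$ tend to infinity in this order. ∎

**Lemma 4.4.** *Let $B\in\mathcal B_L$. Then $h_B$ and $v_{n,B}$ converge, locally uniformly in $(s,x)$, to a common limit $v_B$. If $x$ is regular, the first two $s$-derivatives of $v_{n,B}$ converge uniformly in a neighbourhood of $(1,x)$.*

**Proof of Lemma 4.4.** The convergence of $h_B$ follows from the convergence in law in the proof of Lemma 4.1(iii). That of $v_{n,B}$ then follows from (4.3) by dominated convergence.

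Fix $o\in B$ and put $Y_a=b(X_a-X_o)$, $M=\max_{a\in B}(Y_a-y_a)$ and $\Psi(s,y)=\mathbb Ee^{sM}$. The change of measure with density $e^{bsX_o-b^2s^2/2}$ gives

$$v_{n,B}(s)=\Psi(s,y)\quad\text{at}\quad y_a=x_a+2s\lambda_n^2(o,a).$$

Let $E_a=\{M=Y_a-y_a\}$. Then $\partial_a\Psi=-s\,\mathbb E[e^{sM};E_a]$, and derivatives in $s$ may be taken under the expectations. For $c\ne a$,

$$\partial_a\partial_c\Psi=-\frac{s}{2\lambda_n(a,c)}\varphi\Big(\frac{y_a-y_c}{2\lambda_n(a,c)}\Big)\,\mathbb E\big[e^{sM};E_a\ \big|\ Y_a-Y_c=y_a-y_c\big].$$

The remaining derivative $\partial_a^2\Psi$ is determined by $\sum_c\partial_a\partial_c\Psi=-s\,\partial_a\Psi$.

Let $n\to\infty$ along with a convergent sequence of arguments $(s,x)$. The conditional and unconditional Gaussian laws above converge, and the integrands are uniformly integrable. Hence all these expectations converge, unless $Y_f-y_f=Y_a-y_a$ almost surely under a limiting conditional law, for some third index $f$.

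In that case the limits of $Y_a,Y_c,Y_f$ are collinear in $L^2$, and $y$ satisfies the same affine relation. Relabel so that $f$ is the middle point. Then $Y_f=tY_a+(1-t)Y_c$ with $t=\lambda(f,c)/\lambda(a,c)$, and

$$t\lambda^2(o,a)+(1-t)\lambda^2(o,c)-\lambda^2(o,f)=\lambda(a,f)\lambda(f,c).$$

The relation for $y$ therefore reads $x_f=tx_a+(1-t)x_c+2s\lambda(a,f)\lambda(f,c)$. Regularity excludes this at $(1,x)$, and hence in a neighbourhood, since $B$ is finite. Convergence along all convergent sequences there is locally uniform convergence. ∎

**Lemma 4.5.** *Let $x_n\to x$, where $x$ is regular. Then $v''(1)$ exists and, with $M_{I_m}$ formed from $x_n$,*

$$\frac nm\,\mathbb P(M_{I_m}>b)=V_n(x_n)-\frac{\frac12v''(1)-v'(1)+o(1)}{b^2}.$$

**Proof of Lemma 4.5.** All quantities that depend on $n$ are evaluated at $x_n$. Put $v_L=L^{-1}\sum_{B\in\mathcal B_L}v_B$. By Lemma 4.1(iii), $h_{I_m}/m\to v$ on $J$. Lemmas 4.2 and 4.3 and the Arzelà–Ascoli theorem show that $v$ and $v_L$ are continuously differentiable on $J$ and that $g_{I_m}/m\to v'$. They also show that $v'-v_L'$ is $\varepsilon_L$-Lipschitz.

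By Lemma 4.4, $v_L''(1)$ exists. So all limit points of the difference quotients of $v'$ at $1$ lie within $\varepsilon_L$ of $v_L''(1)$. Hence $v''(1)$ exists and equals $\lim_Lv_L''(1)$.

For $A\subset I_m$ define

$$K_A(t)=b^2\big[h_A(1+t/b)-h_A(1)-g_A(1)t/b\big].$$

For $|t|\le\eta b$, Lemma 4.2 gives

$$K_A(t)=\int_0^t(t-u)\,g_A'(1+u/b)\,du+O(|A||t|/b).\tag{4.7}$$

For $|t|>\eta b$ we use $h_A(s)\le|A|e^{C|s|}$. Together these yield $|K_A(t)|\le C|A|e^{|t|}$ for all $t$.

Let $B\in\mathcal B_L$. By (4.7), every subsequence of the functions $K_B$ has a further subsequence converging locally uniformly to some $K$ with $|K(t)|\le Ct^2$. By (4.3) and Lemma 4.4, for fixed $t$,

$$\mathbb EK_B(t+N)-\mathbb EK_B(N)=b\big(v_{n,B}'(1)-g_B(1)\big)t+\tfrac12v_B''(1)t^2+o(1).$$

The left side converges along the subsequence. Hence $t\mapsto\mathbb EK(t+N)$ is a polynomial of degree at most two, with $t^2$-coefficient $v_B''(1)/2$.

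Convolution with $\varphi$ is injective on continuous functions of polynomial growth, by uniqueness of Laplace transforms. It maps the polynomials of degree at most two onto themselves and preserves the $t^2$-coefficient. So $K$ is such a polynomial, and $|K(t)|\le Ct^2$ forces $K(t)=v_B''(1)t^2/2$. This limit does not depend on the subsequence.

Lemma 4.3 and (4.7), with $L\to\infty$, now give $K_{I_m}(t)/m\to v''(1)t^2/2$. Finally, by (4.3),

$$b^2\big[n\mathbb P(M_A>b)-v_{n,A}(1)\big]=g_A(1)\,\mathbb EU+\mathbb EK_A(U/b)-\mathbb EK_A(N).$$

Take $A=I_m$ and divide by $m$. By dominated convergence, the three terms tend to $v'(1)$, $0$ and $-v''(1)/2$. ∎

The last lemma accounts for the dependence between blocks.

**Lemma 4.6.** *Let $x_n\to x$, where $x$ is regular, and put $z_a=b+x_{n,a}/b$. Then*

$$\mathbb P(X_a\le z_a,\ a\in I_n)=\exp\Big(-\frac nm\mathbb P(M_{I_m}>b)\Big)+e^{-V(x)}D_n(x)+o(b^{-2}+\bar r_n).$$

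**Proof of Lemma 4.6.** Place as many blocks of $m$ consecutive times as possible in $\{1,\dots,n\}$, separated by gaps of length $\lceil n^\alpha\rceil$. For some $\epsilon>0$, only $O(n^{1-\epsilon})$ times are left out. Discarding them changes the probability by $O(n^{-\epsilon})$.

Let $Z=Z^t$, $0\le t\le1$, be the Gaussian vector obtained by multiplying all correlations between different blocks by $t$. Put $\mathcal P(t)=\mathbb P(Z^t\le z)$. By independence and Lemma 4.5,

$$\mathcal P(0)=\exp\Big(-\frac nm\mathbb P(M_{I_m}>b)\Big)+O(n^{-\epsilon})\to e^{-V(x)}.$$

By (A3), for $a,c$ in different blocks the density of $(Z_a,Z_c)$ at $(z_a,z_c)$ is $(1+o(1))b^2n^{-2}q_aq_c$. Plackett's identity gives

$$\mathcal P'(t)=\frac{b^2}{n^2}\sum_{\{a,c\}}\rho_{ac}\,\big(q_aq_c\Pi_{ac}(t)+o(1)\big),\tag{4.8}$$

where the sum is over pairs in different blocks and $\Pi_{ac}(t)=\mathbb P(Z\le z\mid Z_a=z_a,Z_c=z_c)$. In particular $\mathcal P'=O(r_n)$, so $\mathcal P(t)\to e^{-V(x)}$ uniformly in $t$.

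Let $\pi_a$ be the probability that no exceedance occurs in the block of $a$, given $X_a=z_a$. We claim that, uniformly,

$$\Pi_{ac}(t)=\mathcal P(t)\pi_a\pi_c+o(1).\tag{4.9}$$

Put $Z_f^*=Z_f+\rho_{af}(z_a-Z_a)$ for $f$ in the block of $a$. Define $Z_f^*$ analogously in the block of $c$, and put $Z_f^*=Z_f$ elsewhere. The conditional law of $Z$ is realized by adding to each $Z_f$ its regression coefficients on $(Z_a,Z_c)$ applied to $(z_a-Z_a,z_c-Z_c)$. These coefficients differ from those used in $Z_f^*$ by $O(r_n/b^2)$. So the two vectors differ by $O(r_n/b)$ in each coordinate on the event $\{|Z_a|,|Z_c|\le b\}$, whose probability tends to one.

Within distance $1/b$ of $z_f$, the density of $Z_f^*$ is $O(b/n)$ for $f$ outside the two blocks. For $f\ne a$ in the block of $a$, it is $O(be^{-\gamma\lambda_n^2(a,f)})$, by the proof of Lemma 4.1(i). The same holds for $c$. Summing over $f$ gives

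$$\Pi_{ac}(t)=\mathbb P(Z_f^*\le z_f,\ f\ne a,c)+o(1).$$

Next discard, within the two blocks, the indices at $\lambda_n$-distance more than $R$ from $a$ and $c$ respectively. By Lemma 4.1(ii) for singletons, this costs $O(1/R)$. Three groups of variables remain: at most $C_R$ standardized residuals $\xi_f$ from each of the two blocks, and the variables outside these blocks.

The residuals are standardized by factors $O(b)$. Hence their correlations with outside variables are $O(r_n/b)$, and the correlations between the two groups of residuals are $O(r_n)$. By Plackett's identity, making the three groups independent changes the probability by at most

$$C_R\Big(r_n+n\cdot\frac{r_n}b\cdot\frac bn\Big)=o(1).$$

The three resulting factors are $\pi_a+O(1/R)$, $\pi_c+O(1/R)$ and $\mathcal P(t)+O(m/n)$. Letting $R\to\infty$ proves (4.9).

By Lemma 4.1(iii), $q_a\pi_a\to p_i(x)$ uniformly over those $a=(k,i)$ that are farther than $n^\alpha$ from the ends of their block. The pairs in $I_n$ that involve any other index, or that are missing from (4.8), number $O(n^{2-\epsilon})$. Therefore

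$$\mathcal P'(t)=e^{-V(x)}D_n(x)+o(\bar r_n)+O(b^2n^{-\epsilon}),$$

uniformly in $t$. Integration over $[0,1]$ completes the proof. ∎

**Proof of Theorem 2.1.** As in (4.3),

$$\partial_iV_n=-\frac1m\sum_{k=1}^m\mathbb EQ^{I_m}_{(k,i)}(1+N/b).$$

Lemma 4.1(iii) and dominated convergence give $V_n\to V$ and $\partial_iV_n\to-p_i$, locally uniformly on $\mathbb R^d$.

Lemmas 4.5 and 4.6 give the expansion for linear thresholds, with coefficient $v''(1)/2-v'(1)$, along every sequence $x_n$ converging to a regular point. Such convergence implies that the coefficient is continuous on the regular set and that the expansion is locally uniform there.

The power thresholds equal $b+\tilde x_i/b$, where

$$\tilde x_i=b^2(e^{x_i/b^2}-1)=x_i+\frac{x_i^2}{2b^2}+O(b^{-4}).$$

By the mean value theorem, $V_n(\tilde x)=V_n(x)-\frac1{2b^2}\sum_ix_i^2p_i(x)+o(b^{-2})$. This supplies the last term of $\kappa$. ∎

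**Proof of Theorem 2.2.** By Theorem 2.1, it suffices to show that $b^2(V(x_n)-V_n(x_n))\to T(x)$ whenever $x_n\to x$ and $x$ is regular.

For a centered Gaussian vector $Y$ on $I_m$ with constant variance $\sigma^2$, put

$$\mathcal V(Y)=\mathbb E\max_ae^{Y_a-\sigma^2/2-x_{n,a}}=\int e^{u-\sigma^2/2}\,\mathbb P\big(\max_a(Y_a-x_{n,a})>u\big)\,du .$$

Let $\lambda_Y(a,c)=\frac12\|Y_a-Y_c\|_2$, assumed positive for $a\ne c$. Split according to the maximizing index $a$ and change measure with density $e^{Y_a-\sigma^2/2}$. This gives

$$\mathcal V(Y)=\sum_{a\in I_m}e^{-x_{n,a}}\,\mathbb P(W_c^a\le x_{n,c}-x_{n,a},\ c\in I_m),\tag{4.10}$$

where $W^a$ is built from $\lambda_Y$. In particular, $\mathcal V(Y)$ depends only on $\lambda_Y$.

Keep $n$ and $m$ fixed, and let $Y^{[n']}$ be $b_{n'}$ times row $n'$, restricted to $I_m$. As $n'\to\infty$, $\mathcal V(Y^{[n']})$ tends to the sum (4.10) built from $\boldsymbol\lambda$, which we denote by $mV^{(m)}$. A union bound and (A4) give

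$$0\le V^{(m)}-V(x_n)\le C\sum\nolimits^*\min\Big(1,\frac{|a-c|}m\Big)\bar\Phi(\lambda(a,c))\le\frac{Cn^\alpha}m+o(b^{-2})=o(b^{-2}).$$

Choose $n'\ge n$ so large that

$$\Big|\frac{\mathcal V(Y^{[n']})}m-V^{(m)}\Big|+\sum_{a,c\in I_m}\big|\bar\Phi(\lambda_{n'}(a,c))-\bar\Phi(\lambda(a,c))\big|\le\frac1n .$$

Take the two rows independent and put $Y^t=\sqrt{1-t}\,Y^{[n]}+\sqrt t\,Y^{[n']}$. Its half-distances satisfy $\tilde\lambda_t^2=(1-t)\lambda_n^2+t\lambda_{n'}^2$. Adding a common independent normal variable makes the variance $\sigma^2$ constant in $t$ without changing $\mathcal V$. The covariances are then $\sigma^2-2\tilde\lambda_t^2(a,c)$. Plackett's identity and the same change of measure yield

$$\frac d{dt}\mathcal V(Y^t)=\sum_{\{a,c\}\subset I_m}w_{ac}^t\,\frac d{dt}\tilde\lambda_t(a,c).\tag{4.11}$$

Here $w^t_{ac}$ is defined like $w_{ac}$, using $\tilde\lambda_t$, $x_n$ and the index set $I_m$. It equals $-4\tilde\lambda_t(a,c)$ times the derivative of $\mathcal V$ in one covariance, so it is symmetric in $a,c$.

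We have $w_{ac}^t\le C\varphi(\tilde\lambda_t(a,c))$, and $\tilde\lambda_t(a,c)$ is monotone in $t$. So the integral of one term in (4.11) is at most $C|\bar\Phi(\lambda_n(a,c))-\bar\Phi(\lambda_{n'}(a,c))|$ in absolute value.

Multiply the integrated identity by $b^2/m$. The lags above $L$ are negligible as $L\to\infty$, by (A4) and the bound $\bar\Phi(\lambda_n(a,c))\le n^{-1/2+o(1)}$ for lags in $(n^\alpha,m]$. Each fixed class of pairs with $\lambda(a,c)=\infty$ contributes $o(1)$, again by (A4).

Now fix a pair with $\lambda(a,c)<\infty$, and consider translates whose distance from the ends of $I_m$ tends to infinity. As in Lemma 4.1(ii), the constraint for an index $f$ in $w^t_{ac}$ fails with conditional probability at most

$$C_{ac}\,e^{-\gamma\tilde\lambda_t^2(a,f)}\le C_{ac}\big(e^{-\gamma\lambda_n^2(a,f)}+e^{-\gamma\lambda_{n'}^2(a,f)}\big).$$

By (4.2), we may keep only finitely many $f$, all with $\lambda(a,f)<\infty$. Their conditional law converges. The limit gives no mass to the boundary of the event, by regularity, as in Lemma 4.4 with $o=a$. Thus $w^t_{ac}\to w_{ac}(x)$ uniformly in $t$. This class of pairs therefore contributes $\tau(a,c)w_{ac}(x)+o(1)$, and $w_{ac}=w_{ca}$.

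Finally, Fatou's lemma and (A4) give $\sum^*_{\lambda(a,c)<\infty}|\tau(a,c)|\varphi(\lambda(a,c))<\infty$. So $T(x)$ converges absolutely and is the required limit. ∎

**Proof of Theorem 2.3.** Let $\varrho=\sup_k\varrho_k<1$, $\gamma=1/4$ and $0<\alpha<\gamma(1-\varrho)$. At nonzero lags,

$$\bar\Phi(\lambda_n(a,c))\le e^{-\gamma\lambda_n^2(a,c)}\le n^{-\gamma(1-\varrho)+o(1)}.$$

Together with (1.1), this gives (A1), (A2) and (A4), with $\lambda(a,c)=\infty$ at these lags. Condition (A3) follows from $\varrho_k\ln k\to0$.

Every $x$ is regular, $p_i=p_i^\circ$, $v=v_0$ and $T=2\tau\psi$. By (3.1), $\kappa+T=\kappa_0$. So (2.3) follows from Theorem 2.2.

If all correlations are nonnegative, then for fixed $x$ both $D_n(x)$ and $\bar r_n$ are of the exact order $b^2\sum_i\operatorname{Var}\bar X_n^{(i)}$. Hence (1.2) and (2.4) are equivalent.

If $\varrho_k=O((\ln k)^{-2})$, then $\bar r_n=O(b^{-2})$. So (1.2) holds at $x$ if and only if $b^2(p_1^\circ\bar X_n^{(1)}+p_2^\circ\bar X_n^{(2)})\to0$ in $L^2$. Since $p_1^\circ/p_2^\circ$ is not constant, this holds for all $x$ if and only if (2.4) holds. ∎
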